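# A sharp threshold for cross-validated tuning in quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth loss functions, cross-validation adds a correction of Akaike type to the training error, and this correction is what makes a tuned estimator shrink. We show that in quantile regression, least absolute deviations included, minimising over the tuning parameter can remove the correction entirely. If $d=o(\log^2 n)$ observations are left out at a time, the tuned estimator is asymptotically equivalent to the unpenalized one, whatever the convex penalty and whatever the true parameter. In particular, the leave-one-out tuned quantile Lasso keeps every noise variable with probability tending to one. The threshold is sharp. For quadratic penalties we derive the limit distribution of the tuned estimator below, at and above it. Stone's expansion holds at each fixed value of the tuning parameter if and only if $d\to\infty$, but uniformly if and only if $d/\log^2 n\to\infty$. At the threshold, part of the correction survives, and it is given by an entropy minimisation problem.

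## 1 Introduction

Let $\hat\theta(\lambda)$ be a penalized estimator, with training error $\mathrm{TE}(\lambda)$ and cross-validated error $\mathrm{CV}(\lambda)$. For smooth losses, Dæhlen, Hjort and Hobæk Haff (2026, Theorem 6) prove a general form of the expansion of Stone (1977a),
$$\mathrm{CV}(\lambda)=\mathrm{TE}(\lambda)+n^{-1}\kappa_0(\lambda)+o_p(1/n),\tag{1}$$
where $\kappa_0$ is a trace of the kind found in Takeuchi's information criterion. When the penalized coefficients are zero or of order $n^{-1/2}$, the limiting risk is flat in $\lambda$, and $\kappa_0$ decides how much shrinkage is chosen. This is also the situation in which shrinkage improves the estimator to first order.

Dæhlen et al. name non-smooth problems, such as the absolute error and the Lasso, as the main gap in their theory. They suggest that (1) may extend to estimators with an influence function and a well-behaved remainder, and they treat the flat case informally. We determine what happens for quantile regression when non-smoothness and flatness occur together.

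A shrunken median shows why the answer differs from the smooth one. Deleting one observation moves this estimator past only a few order statistics. If those happen to be nearly tied, it hardly moves, and CV is almost equal to TE. As $\lambda$ varies, the estimator passes about $\sqrt n$ order statistics, so such values of $\lambda$ occur in every interval, and the minimiser of CV finds them.

Deleting $d$ observations changes the estimating equation by about $\sqrt d$. A cluster of residuals able to absorb this change has probability about $\exp(-C\sqrt d)$. Comparing this with the number of trials suggests a transition at $d\asymp\log^2 n$. For ridge penalties and an interval of tuning parameters, we prove the following.

| Observations left out | CV tunes as if it were |
|---|---|
| $d/\log^2 n\to0$ | $\mathrm{TE}$ |
| $\log n/(2\sqrt d)\to b\in(0,\infty)$ | $\mathrm{TE}+\kappa_b/n$, where $0<\kappa_b<\kappa_0$ |
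| $d/\log^2 n\to\infty$ and $d\le\sqrt n$ | $\mathrm{TE}+\kappa_0/n$ |

Section 2 develops an exact resampling property of the small residuals. Section 3 proves the first line of the table for arbitrary convex penalties (Theorem 1). Section 4 proves the full transition and gives the limit distribution (Theorems 2 and 3). Both sections also cover finite grids. Section 5 works out two examples, and Section 6 discusses limitations.

### 1.1 Related work

Besides Dæhlen et al. (2026), the closest work is Adusumilli, Kasy and Wilson (2026). For smooth losses, they relate leave-one-out tuning to tuning by Stein's unbiased risk estimate in a normal means model. The last line of the table is the analogue of this equivalence, and the other two lines show how it fails. Xu, Zheng and Yang (2026) derive limit laws for cross-validated comparisons of two close procedures with a fixed number of folds. Pintelas (2027) shows that piecewise linear losses inflate the variance of cross-validation when the dimension is proportional to $n$, with the penalty fixed in advance.

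The median has long been known to be awkward for deletion methods. Stone (1977b) discusses it in connection with cross-validatory choice. The jackknife estimator of its variance is inconsistent (Efron, 1982), which can be repaired by deleting many observations (Shao and Wu, 1989). The failure studied here is of another kind, since it persists when $d\to\infty$ slowly and (1) is valid at every fixed $\lambda$. It also differs from the result of Shao (1993), which concerns the inability of an Akaike-type correction to select models consistently.

That a selection criterion can itself be overfitted is stressed by Cawley and Talbot (2010). Jung and MacEachern (2016) report that validation by the check loss overfits in simulations. Optimality results such as that of Lu and Su (2015) compare prediction errors by their ratio, and so do not see terms of order $1/n$. We know of no earlier proof of the collapse in Theorem 1, or of the threshold and the limit at the threshold.

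Our proofs start from the observation of Koenker and Bassett (1978) that a regression quantile is unchanged when responses move without crossing the fitted plane. The proof of Theorem 2 establishes a law of the type of Erdős and Rényi (1970) along a regularization path. Functional laws of this type for univariate empirical and quantile processes are due to Deheuvels and Mason (1992). We also use convexity arguments in the manner of Hjort and Pollard (1993), and standard exponential tilting (Dembo and Zeitouni, 1998).

### 1.2 Notation and definitions

Let $Y_i=X_i^T\theta_0+\varepsilon_i$, where the pairs $(X_i,\varepsilon_i)\in\mathbb R^p\times\mathbb R$ are i.i.d. from a fixed distribution. The vector $\theta_0$ may depend on $n$. Fix $\tau\in(0,1)$, and put $\rho(r)=r\{\tau-\mathbf 1(r<0)\}$ and $\varphi_i=X_i\{\tau-\mathbf 1(\varepsilon_i<0)\}$. The following conditions are assumed throughout.

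- **(C1)** $\|X\|\le B$, and $\Pr(|v^TX|\le t)\le Ct$ for all unit vectors $v$ and all $t>0$.
- **(C2)** $\varepsilon$ has a conditional density $f(e\mid x)$. For $e$ in a fixed neighbourhood of zero, it is bounded away from zero and infinity and is Lipschitz in $e$, uniformly in $x$.
- **(C3)** $\mathrm E\varphi_1=0$.

Condition (C1) holds for an intercept together with bounded covariates having a bounded joint density. Condition (C3) says that $\theta_0$ minimises the risk, so the linear model need not be correct. Let $\nu(dx)=f(0\mid x)\Pr(X\in dx)$. The matrices $J=\int xx^Td\nu$ and $K=\mathrm{Var}\,\varphi_1$ are positive definite.

Write $L_S(\theta)=\sum_{i\in S}\rho(Y_i-X_i^T\theta)$, and $L$ for the sum over all $i$. For $\lambda\in\Lambda$, let $P_\lambda:\mathbb R^p\to[0,\infty)$ be a non-random convex penalty. Both $\Lambda$ and $P_\lambda$ may depend on $n$. Let $\hat\theta(\lambda)$ minimise $L+P_\lambda$, and let $\hat\theta_{(-S)}(\lambda)$ minimise $L-L_S+P_\lambda$. Ties are broken by taking the minimiser nearest to a given non-random point.

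The validation sets form a non-random collection $\mathcal S$ of sets of size $d=d_n\le\sqrt n$, in which every index occurs equally often. This includes leave-one-out, exhaustive leave-$d$-out and repeated $(n/d)$-fold cross-validation. With $\mathrm{Av}$ denoting the average over $S\in\mathcal S$, define
$$\mathrm{TE}(\lambda)=n^{-1}L\{\hat\theta(\lambda)\},\qquad \mathrm{CV}(\lambda)=d^{-1}\mathrm{Av}\,L_S\{\hat\theta_{(-S)}(\lambda)\}.$$
We let $\hat\lambda$ be any choice with $\mathrm{CV}(\hat\lambda)\le\inf_\Lambda\mathrm{CV}+o_p(1/n)$. The correction made by cross-validation is
$$\Omega_n(\lambda)=n\{\mathrm{CV}(\lambda)-\mathrm{TE}(\lambda)\}=\frac nd\,\mathrm{Av}\big[L_S\{\hat\theta_{(-S)}(\lambda)\}-L_S\{\hat\theta(\lambda)\}\big]\ge0.\tag{2}$$
Each term is non-negative, as is seen by adding the two inequalities that express optimality of the two fits.

The letter $C$ denotes constants which may change from line to line. We write w.h.p. for "with inner probability tending to one". In all proofs we translate the parameter, and the penalty with it, so that $\theta_0=0$ and $Y_i=\varepsilon_i$.

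## 2 Residual patterns

Put
$$s=\sqrt d,\qquad r_n=n^{-1/2}\log n,\qquad T=\log^2n,\qquad w=sT/n.$$
The vector $\nabla L(\theta)=\sum_iX_i\{\mathbf 1(Y_i<X_i^T\theta)-\tau\}$ is a subgradient of $L$. By (C2), almost surely no $\theta$ has more than $p$ zero residuals, so every other subgradient is within $pB$ of this one. The same holds for $L-L_S$.

Call observation $i$ *near* if $|Y_i|\le2Br_n$, and *far* otherwise. The centred score of the far observations is
$$W_n=n^{-1/2}\sum_i\big[\varphi_i\mathbf 1(i\text{ far})-\mathrm E\{\varphi_i\mathbf 1(i\text{ far})\}\big]\overset d\to\mathrm N(0,K).$$
Let $\tilde L(\theta)=\frac n2\theta^TJ\theta-\sqrt n\,W_n^T\theta$, and let $\tilde\theta(\lambda)$ minimise $\tilde L+P_\lambda$. The first lemma collects bounds of the usual Bahadur type.

**Lemma 1.** *Fix a bounded measurable function $\omega$. W.h.p., for all $\|\theta\|,\|\theta'\|\le2r_n$, all $0<a\le nr_n$ and both signs,*
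$$\|\nabla L(\theta')-\nabla L(\theta)-nJ(\theta'-\theta)\|\le C\{(n\|\theta'-\theta\|\log n)^{1/2}+\log n\},\tag{3}$$
$$\Big|\sum_i\omega(X_i)\mathbf 1\{0<\pm n(Y_i-X_i^T\theta)<a\}-a\int\omega\,d\nu\Big|\le C\{(a\log n)^{1/2}+\log n\},\tag{4}$$
$$|L(\theta)-L(0)-\tilde L(\theta)|\le2n^{-1/4}\log^3n.\tag{5}$$
*Furthermore, w.h.p. $\|\hat\theta(\lambda)-\tilde\theta(\lambda)\|\le Cn^{-3/4}\log^2n$ for every $\lambda$ with $\|\tilde\theta(\lambda)\|\le r_n$.*

*Proof.* The summands in (3) and (4) are bounded, and are non-zero with probabilities $O(\|\theta'-\theta\|)$ and $O(a/n)$. The means of the sums differ from the stated centrings by $O(nr_n\|\theta'-\theta\|)$ and $O(r_na)$. The right-hand sides absorb these differences, since $nr_n^3\to0$.

Bernstein's inequality and a union bound now give (3) and (4) for integer $a$ and for $\theta,\theta'$ in a lattice of mesh $1/n$. Rounding to such values changes the sums by at most a constant times the number of observations in a few slabs of width $C/n$. The same argument bounds all these numbers by $C\log n$.

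The vector $\nabla L(0)+\sqrt nW_n$ is a centred sum with variance $O(nr_n)$. Together with (3), this shows that w.h.p. $L-\tilde L$ has Lipschitz constant at most $n^{1/4}\log^2n$ on $\|\theta\|\le2r_n$, which gives (5).

Finally, move from $\tilde\theta(\lambda)$ towards $\hat\theta(\lambda)$. Along this segment $L+P_\lambda$ does not increase, while $\tilde L+P_\lambda$ has slope at least $nx/C$ at distance $x$. For $x\le r_n$, the Lipschitz bound therefore forces $nx/C\le n^{1/4}\log^2n$. This bounds the length of the segment. ∎

### 2.1 Deleting observations

The effect of a deletion depends on the residuals of order $s/n$. Let $\mathcal X=\{x:\|x\|\le B\}$. We call the measure
$$\mu_\theta=s^{-1}\sum_i\delta_{(X_i,t_i)},\qquad t_i=n(Y_i-X_i^T\theta)/s,$$
on $\mathcal X\times\mathbb R$ the *pattern* at $\theta$. For a locally finite measure $\mu$, define
$$G_\mu(u)=\int x\{\mathbf 1(t<x^Tu)-\mathbf 1(t<0)\}\,d\mu(x,t).$$
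Then $\nabla L(\theta+su/n)-\nabla L(\theta)=sG_{\mu_\theta}(u)$.

Choose small balls $D_1,\dots,D_p$ around $p$ linearly independent points in the support of $\nu$. There is then a constant $c>0$, fixed from now on, such that every unit vector $v$ satisfies $x^Tv\ge c$ throughout some $D_j$, or $x^Tv\le-c$ throughout some $D_j$. Put $\gamma=\min_j\nu(D_j)/16$ and
$$M_\mu(r)=\min_{j,\pm}\mu(D_j\times\{0<\pm t<r\}).$$
The integrand of $u^TG_\mu(u)$ is non-negative, and so
$$u^TG_\mu(u)\ge c\|u\|M_\mu(c\|u\|).\tag{6}$$
Applying (4) to the indicators of the $D_j$ gives, w.h.p.,
$$M_{\mu_\theta}(r)\ge8\gamma r\quad\text{whenever }\|\theta\|\le2r_n\text{ and }C\log n\le sr\le nr_n.\tag{7}$$
We call a pattern *$R$-regular* if $M_\mu(r)\ge\gamma r$ for $R\le r\le T$.

Let $N_S$ be the number of near observations in $S$, and put
$$\zeta_S=-s^{-1}\sum_{i\in S}\varphi_i,\qquad e_S=B(2p+N_S)/s,\qquad\eta_S=\|\zeta_S\|+e_S.$$

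**Lemma 2.** *W.h.p. the following holds for every $\lambda$ with $\|\hat\theta(\lambda)\|\le r_n$. Write $\mu=\mu_{\hat\theta(\lambda)}$ and $u_S=n\{\hat\theta_{(-S)}(\lambda)-\hat\theta(\lambda)\}/s$.*

*(a) Every set $S$ with $|S|\le\sqrt n$ satisfies $\|\hat\theta_{(-S)}(\lambda)-\hat\theta(\lambda)\|\le C(|S|+\log n)/n$.*

*(b) For $S\in\mathcal S$, there are subgradients $\xi$ and $\xi_S$ of $P_\lambda$ at the two fits such that*
$$\|G_\mu(u_S)+(\xi_S-\xi)/s-\zeta_S\|\le e_S.$$
*Moreover, $|\Omega_n(\lambda)-\mathrm{Av}\,\zeta_S^Tu_S|\le\mathrm{Av}\,e_S\|u_S\|$.*

*(c) For $S\in\mathcal S$, we have $cM_\mu(c\|u_S\|)\le\eta_S$. If $\mu$ is $R$-regular, then $c\|u_S\|\le\max\{R,\eta_S/(c\gamma)\}$.*

*Proof.* Subtracting the first-order conditions of the two fits gives
$$\|sG_\mu(u_S)+\xi_S-\xi-\nabla L_S\{\hat\theta_{(-S)}(\lambda)\}\|\le2pB.$$
Convexity gives $u_S^T(\xi_S-\xi)\ge0$. Hence (6) yields $csM_\mu(c\|u_S\|)\le B(2p+|S|)$. As $M_\mu$ is non-decreasing, (7) proves (a).

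By (a), both fits lie in the ball of radius $2r_n$. In this ball a far observation has gradient $-\varphi_i$, so all subgradients of $L_S$ are within $BN_S$ of $s\zeta_S$. Inserting this in the last display and in (2) proves (b).

Taking the inner product with $u_S$ in (b) gives the first claim in (c). The second follows from regularity if $c\|u_S\|\le T$, and from (a) and (7) otherwise. ∎

From now on, $\zeta$ denotes a $\mathrm N(0,K)$ vector.

**Lemma 3.** *We have $\mathrm E\eta_S^4\le C$. If $d\to\infty$, then $\mathrm{Av}\,e_S^2\to0$ and $\mathrm{Av}\,\psi(\zeta_S)\to\mathrm E\psi(\zeta)$ in probability, both for bounded Lipschitz $\psi$ and for $\psi=\|\cdot\|^2$.*

*Proof.* The $\varphi_i$ are bounded and centred, and $N_S$ is binomial with mean $O(dr_n)$. Hence $\mathrm E\|\zeta_S\|^4\le C$, and $\mathrm EN_S^k\le C\{dr_n+(dr_n)^k\}$ for $k=2,4$. As $d\le\sqrt n$, the claims about $\eta_S$ and $e_S$ follow.

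For bounded Lipschitz $\psi$, the mean of $\mathrm{Av}\,\psi(\zeta_S)$ converges by the central limit theorem. Changing one observation changes the average by $O\{d/(ns)\}$, so its variance is $O(d/n)$ by the Efron–Stein inequality. Truncation and the fourth moment bound handle $\|\cdot\|^2$. ∎

### 2.2 Resampling the small residuals

We need the joint distribution of the patterns at many fitted values, all computed from the same data. Since the fits stay fixed while the residuals keep their signs, suitable conditioning makes the sizes of the small residuals exactly independent.

Let $\lambda_1,\dots,\lambda_m\in\Lambda$, with $m\le n$, be measurable functions of $W_n$. Call the points $\theta_k=\hat\theta(\lambda_k)$ *sites*, and put
$$t_{ik}=n(Y_i-X_i^T\theta_k)/s,\qquad\mathcal I_k=\{i:0<|t_{ik}|<T\}.$$
Site $k$ is *isolated* if $\|\theta_k\|\le r_n$ and $|X_i^T(\theta_j-\theta_k)|>2w$ for all $i\in\mathcal I_k$ and all $j\ne k$. When $m=1$, only the first requirement remains.

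**Lemma 4.** *For large $n$ there is a $\sigma$-field $\mathcal G$ with the following properties. The covariates, the sites, the sets $\mathcal I_k$ and the signs of all $t_{ik}$ are $\mathcal G$-measurable. Given $\mathcal G$, the variables $|t_{ik}|$ with $k$ isolated and $i\in\mathcal I_k$ are independent, with densities $\{1+O(w)\}/T$ on $(0,T)$.*

*Proof.* Condition on the covariates. Call $i$ *free* if $i\in\mathcal I_k$ for an isolated site $k$. Its residual at every other site exceeds $w$ in absolute value, so $k$ is unique. To the response vector $y$, attach the box in which the non-free coordinates are fixed, and each free residual $y_i-X_i^T\theta_k$ ranges over $(0,w)$ or $(-w,0)$, according to its sign.

Let $y'$ lie in this box. Free observations are near under both $y$ and $y'$, so $W_n$ and all $\lambda_j$ are unchanged. No residual at any of the original sites changes sign. Hence $L$ changes only by a constant in a neighbourhood of each site. For a convex function, being a minimiser is a local property, and so is being the minimiser nearest to a given point. All sites are therefore unchanged. So are the sets $\mathcal I_j$, since a free residual at another site still exceeds $w$ in absolute value. Thus $y'$ has the same isolated sites and the same box as $y$.

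The boxes consequently partition the sample space. Fix the set of free indices and the values of the other coordinates. The corresponding boxes are disjoint and open in the free coordinates, so there are countably many of them. By Fubini's theorem, the conditional law of the responses given their box is the product of their laws restricted to its sides. Let $\mathcal G$ be generated by the covariates and the box. The form of the densities follows from (C2). ∎

We will bound conditional probabilities on the event in Lemma 1, which need not belong to $\mathcal G$. This is harmless: if $\Pr(F\mid\mathcal G)\le x$ on any event $\mathcal E$, then $\Pr(F\cap\mathcal E)\le x$.

Here is a first application. At an isolated site, (7) provides at least $8\gamma sT$ indices in $\mathcal I_k$ for each ball $D_j$ and each sign. For $r\le T$, the number of these with $|t_{ik}|<r$ has conditional mean at least $7\gamma sr$. By Chernoff's bound, it falls below $2\gamma sr$ with probability at most $e^{-\gamma sr}$. Summing over integers $r\ge R$, and using monotonicity between integers, gives
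$$\Pr(\mu_{\theta_k}\text{ is not $R$-regular}\mid\mathcal G)\le Ce^{-\gamma Rs},\qquad R=1,2,\dots\tag{8}$$

It remains to show that isolation is typical. Define the event
$$\mathcal D=\big\{\|\theta_k\|\le r_n\text{ and }\|\theta_j-\theta_k\|\ge|j-k|\,n^{-1}\log^8n\text{ for all }j,k\big\}.$$

**Lemma 5.** *If $d=O(\log^2n)$, the probability that $\mathcal D$ holds and fewer than $m/2$ sites are isolated tends to zero.*

*Proof.* Let $W_n^i$ be $W_n$ with the term $\varphi_i\mathbf 1(i\text{ far})$ removed and the centring retained. Put $\theta_k^i=\hat\theta_{(-\{i\})}\{\lambda_k(W_n^i)\}$. These points are independent of $(X_i,Y_i)$.

Work on $\mathcal D$ and on the event in Lemma 2. Suppose that $i\in\mathcal I_k$ and $j\ne k$ violate isolation. Then $i$ is near, so $W_n^i=W_n$. By Lemma 2(a), $\theta_k^i$ and $\theta_j^i$ are within $C\log n/n=o(w)$ of $\theta_k$ and $\theta_j$. Consequently
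$$\|\theta_k^i\|\le2r_n,\qquad\|\theta_j^i-\theta_k^i\|\ge|j-k|\log^8n/(2n),$$
$$|Y_i-X_i^T\theta_k^i|\le2w,\qquad|X_i^T(\theta_j^i-\theta_k^i)|\le4w.$$
Condition on all observations except the $i$th. By (C1) and (C2), these four inequalities hold together with probability at most $Cnw^2/(|j-k|\log^8n)$. Summing over $i$ and $j$ gives $Cn^2w^2/\log^7n=O(1/\log n)$. This bounds the expected proportion of non-isolated sites on the events considered, and Markov's inequality completes the proof. ∎

## 3 When the effect of cross-validation disappears

If there are many more than $e^{Cs}$ isolated sites, one of them should be enclosed by a tight cluster of residuals. The deleted fits then have almost no room to move.

**Lemma 6.** *If $s=o(\log m)$, then $\Pr\{\mathcal D\text{ and }\min_k\Omega_n(\lambda_k)>\epsilon\}\to0$ for every $\epsilon>0$.*

*Proof.* Fix an integer $R$ so large that the bound in (8) is at most $1/2$ for all $s\ge1$. Let $F_k$ be the event that $\mu_{\theta_k}$ is $R$-regular and $M_{\mu_{\theta_k}}(1/R)\ge R$.

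Consider an isolated site. For each ball and each sign, divide the corresponding indices in $\mathcal I_k$ into $\lceil Rs\rceil$ groups, each with at least $\gamma T/R$ members. Each member has $|t_{ik}|<1/R$ with conditional probability at least $1/(2RT)$. So each group contains such a member with probability at least $\pi_R=1-\exp\{-\gamma/(2R^2)\}$.

These events, and $R$-regularity, are all decreasing in the independent variables $|t_{ik}|$. Decreasing events of independent variables are positively correlated (Harris, 1960). Hence
$$\Pr(F_k\mid\mathcal G)\ge\tfrac12\pi_R^{2p\lceil Rs\rceil}.\tag{9}$$
The right-hand side is $m^{-o(1)}$, and the events $F_k$ at isolated sites are conditionally independent. By Lemma 5, the probability that $\mathcal D$ holds and none of them occurs tends to zero.

On $F_k$, Lemma 2(c) gives $c\|u_S\|<1/R$ if $\eta_S<cR$, and $\|u_S\|\le C\eta_S$ otherwise. Lemma 2(b) then gives
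$$\Omega_n(\lambda_k)\le\mathrm{Av}\,\eta_S\|u_S\|\le C\,\mathrm{Av}(\eta_S/R+\eta_S^4/R^2),\tag{10}$$
with $C$ independent of $R$. The last expression does not depend on $k$, and its mean is at most $C/R$ by Lemma 3. The upper limit of the probability in the lemma is therefore at most $C/(R\epsilon)$. Now let $R\to\infty$. ∎

**Theorem 1.** *Let $0\in\Lambda\subseteq\mathbb R^q$ and $P_0=0$. Assume one of the following.*

*(i) $\Lambda$ is connected, $P_\lambda(\theta)$ is jointly continuous, and $d=o(\log^2n)$.*

*(ii) $\Lambda$ is a finite sequence starting at $0$, and consecutive penalties differ by a function with Lipschitz constant at most $\sqrt n/m_n$, where $2\le m_n\le n$ and $d=o(\log^2m_n)$.*

*Then $\sqrt n\{\hat\theta(\hat\lambda)-\hat\theta(0)\}\to0$ in probability. In particular,*
$$\sqrt n\{\hat\theta(\hat\lambda)-\theta_0\}\overset d\to\mathrm N(0,J^{-1}KJ^{-1}).$$

*Remark.* Dæhlen et al. (2026, Section 5) reach the same conclusion for smooth problems in which $\lambda=0$ uniquely minimises the limiting risk. There the unpenalized estimator is the right choice. Theorem 1 holds for every sequence of parameters and penalties, including those for which shrinkage would remove most of the excess risk.

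*Proof.* In case (i), put $m_n=n$. In both cases let $m=\lfloor m_n^{1/5}\rfloor$, so that $s=o(\log m)$. Define $\Delta(\lambda)=\sqrt n\|\tilde\theta(\lambda)-\tilde\theta(0)\|$, which depends on the data only through $W_n$. By strong convexity of $\tilde L$, the function $\Delta$ is continuous in case (i), and has increments at most $C/m_n$ in case (ii).

Fix $\alpha>0$. If $\sup\Delta\le\alpha$, Lemma 1 gives $\sqrt n\|\hat\theta(\hat\lambda)-\tilde\theta(0)\|\le2\alpha$, outside an event of vanishing probability. In this case set all $\lambda_k=0$.

If $\sup\Delta>\alpha$, let $\lambda_k$ be the first member of a fixed dense sequence in $\Lambda$ for which
$$(k-\tfrac12)\alpha/m<\Delta(\lambda_k)<k\alpha/m,\qquad k=1,\dots,m.$$
Such points exist for large $n$, and they are measurable functions of $W_n$. For $j\ne k$, Lemma 1 gives
$$\|\theta_j-\theta_k\|\ge\tfrac12|j-k|\alpha n^{-7/10}-Cn^{-3/4}\log^2n.$$
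So, outside an event of vanishing probability, $\mathcal D$ holds, and Lemma 6 provides a $k$ with $\Omega_n(\lambda_k)\le\alpha^2$.

Put $L^0=L-L(0)-\min\tilde L$. By (5), uniformly on $\|\theta\|\le2r_n$,
$$L^0(\theta)=\tfrac n2\{\theta-\tilde\theta(0)\}^TJ\{\theta-\tilde\theta(0)\}+o(1).$$
By (2) and the definition of $\hat\lambda$,
$$L^0\{\hat\theta(\hat\lambda)\}\le L^0(\theta_k)+\Omega_n(\lambda_k)+o_p(1)\le C\alpha^2+o_p(1).$$
Since $L^0$ is convex, these two displays confine $\hat\theta(\hat\lambda)$ to a ball of radius $C\alpha/\sqrt n$ around $\tilde\theta(0)$.

In both cases, then, w.h.p. $\sqrt n\|\hat\theta(\hat\lambda)-\tilde\theta(0)\|\le C\alpha$, with $C$ independent of $\alpha$. The theorem follows because $\alpha$ is arbitrary and $\sqrt n\,\hat\theta(0)=\sqrt n\,\tilde\theta(0)+o_p(1)=J^{-1}W_n+o_p(1)$. ∎

**Corollary 1.** *Let $P_\lambda(\theta)=\lambda\sqrt n\sum_j|\theta_j|$, where the sum runs over any set of coordinates. Tune $\lambda$ by leave-one-out cross-validation, either over $[0,\infty)$ or over a finite grid starting at zero whose mesh tends to zero. Then, whatever $\theta_0$ is, the probability that some coordinate of $\hat\theta(\hat\lambda)$ is zero tends to zero.*

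*Proof.* Theorem 1 applies with $d=1$. Each coordinate of $\sqrt n\{\hat\theta(\hat\lambda)-\theta_0\}$ has a continuous limit distribution, so the mass of its largest atom tends to zero. ∎

## 4 The transition

We now determine how much of the correction survives for larger $d$. In this section
$$P_\lambda(\theta)=\tfrac12n\lambda\,\theta^TA\theta,\qquad\theta_0=\theta_*+\delta/\sqrt n,\qquad A\theta_*=0,$$
where $A\ne0$ is positive semidefinite and $\delta$ is fixed. For $\delta=0$, the limiting risk is flat in the sense of Dæhlen et al. (2026, Section S2).

The set $\Lambda$ is either the grid $\{0,1/m_n,\dots,1\}$ with $m_n\to\infty$, or the interval $[0,1]$, in which case we put $m_n=\infty$. We assume that
$$\frac{\log\min(m_n,\sqrt n)}{\sqrt d}\to b\in[0,\infty].\tag{11}$$

A typical pattern is close to $\bar\mu=\nu\otimes dt$. We will see that another pattern $\mu$ has probability roughly $e^{-sH(\mu)}$, where
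$$H(g\bar\mu)=\int(g\log g-g+1)\,d\bar\mu,$$
and $H(\mu)=\infty$ if $\mu$ has no density $g$ with respect to $\bar\mu$. The path offers about $e^{sb}$ trials, so the patterns that occur should be those in $\mathcal K_b=\{\mu:H(\mu)\le b\}$.

For $H(\mu)<\infty$, let $u_{\mu,\lambda}(z)$ solve $G_\mu(u)+\lambda Au=z$. Motivated by Lemma 2(b), define
$$\Pi(\mu,\lambda)=\mathrm E\{\zeta^Tu_{\mu,\lambda}(\zeta)\},\qquad\kappa_b(\lambda)=\min_{\mu\in\mathcal K_b}\Pi(\mu,\lambda)\quad(b<\infty),\qquad\kappa_\infty=0.\tag{12}$$
Since $\mathcal K_0=\{\bar\mu\}$ and $G_{\bar\mu}(u)=Ju$, we have
$$\kappa_0(\lambda)=\mathrm{Tr}\{(J+\lambda A)^{-1}K\}.$$
This is the trace that the smooth theory gives in (1).

Measures are given the vague topology, generated by the set $C_c$ of continuous functions on $\mathcal X\times\mathbb R$ with compact support. We use the standard duality formula
$$H(\mu)=\sup_{h\in C_c}\Big\{\int h\,d\mu-\Psi(h)\Big\},\qquad\Psi(h)=\int(e^h-1)\,d\bar\mu.\tag{13}$$
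It follows from the inequality $hg\le(e^h-1)+(g\log g-g+1)$, with equality at $h=\log g$, by truncation and approximation of Borel functions. The supremum may be restricted to a countable set $\mathcal H$ which, for each $k$, contains a dense subset of the functions in $C_c$ supported in $|t|\le k$. By (13), $\mathcal K_b$ is closed and locally bounded, and hence compact, for $b<\infty$.

**Lemma 7.** *Let $b<\infty$.*

*(a) $\Pi$ is well defined on $\mathcal K_b\times[0,1]$.*

*(b) Let $\mu_n\to\mu\in\mathcal K_b$ and $\lambda_n\to\lambda$. Let $(\zeta_n,u_n)$ be uniformly square integrable random vectors such that $\zeta_n\overset d\to\zeta$ and $G_{\mu_n}(u_n)+\lambda_nAu_n-\zeta_n\to0$ in probability. Then $\mathrm E\zeta_n^Tu_n\to\Pi(\mu,\lambda)$.*

*(c) $\Pi$ is continuous on $\mathcal K_b\times[0,1]$, and $\kappa_b$ is continuous. If $b>0$, then $0<\kappa_b(\lambda)<\kappa_0(\lambda)$ for all $\lambda$.*

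*Proof.* (a) If $\mu(E)\le\bar\mu(E)/2<\infty$, Jensen's inequality gives $H(\mu)\ge\bar\mu(E)(1-\log2)/2$. Hence $M_\mu(r)\ge\gamma r$ for all large $r$, uniformly on $\mathcal K_b$. The map $G_\mu$ is the gradient of the differentiable convex function
$$u\mapsto\int\{(x^Tu-t)_+-(-t)_+-x^Tu\,\mathbf 1(t<0)\}\,d\mu,$$
which grows at least quadratically by (6). After $\lambda u^TAu/2$ is added, its convex conjugate is therefore finite everywhere, and so differentiable almost everywhere. Thus $u_{\mu,\lambda}(z)$ exists for all $z$ and is unique for almost all $z$. By (6), $\|u_{\mu,\lambda}(z)\|\le C(1+\|z\|)$, uniformly on $\mathcal K_b\times[0,1]$.

(b) If $v_n\to v$, then $G_{\mu_n}(v_n)\to G_\mu(v)$. Indeed, the integrands are uniformly bounded, vanish outside a fixed compact set, and converge continuously outside the $\mu$-null set $\{t=0\}\cup\{t=x^Tv\}$. So every limit in distribution $(\zeta,u)$ of $(\zeta_n,u_n)$ satisfies $G_\mu(u)+\lambda Au=\zeta$. As $\zeta$ has a density, $u=u_{\mu,\lambda}(\zeta)$ almost surely. Uniform integrability gives the claim.

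(c) Continuity of $\Pi$ follows from (b) and the bound in (a). By compactness, the minimum in (12) is attained and is continuous in $\lambda$.

For $u=u_{\mu,\lambda}(z)$, we have $z^Tu=u^TG_\mu(u)+\lambda u^TAu\ge0$. Equality forces $G_\mu(u)=0$ and $\lambda Au=0$, and thus $z=0$. Hence $\kappa_b>0$.

For the upper bound, take $\mu=g\bar\mu$ with $g=1+a\mathbf 1(|t|\le1/a)$. Then $H(\mu)\le Ca\le b$ for small $a>0$. Also $G_\mu(u)=(1+a)Ju$ for $\|u\|\le1/(aB)$. The bound in (a) and the Gaussian tail give
$$\Pi(\mu,\lambda)=\mathrm{Tr}[\{(1+a)J+\lambda A\}^{-1}K]+o(a).$$
The trace has a strictly negative derivative at $a=0$, so $\kappa_b(\lambda)<\kappa_0(\lambda)$. ∎

A minimiser of CV sees only the lower envelope of $\Omega_n$. The next theorem identifies this envelope.

**Theorem 2.** *In the setting of this section, the following hold.*

*(a) For every interval $I\subseteq[0,1]$ of positive length,*
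$$\inf_{\lambda\in I\cap\Lambda}\Omega_n(\lambda)\overset{\Pr}\to\inf_{\lambda\in I}\kappa_b(\lambda).$$

*(b) $\sup_{\lambda\in\Lambda}|\Omega_n(\lambda)-\kappa_0(\lambda)|\overset{\Pr}\to0$ if and only if $b=0$.*

*(c) For fixed $\lambda\in[0,1]$, $\Omega_n(\lambda)\overset{\Pr}\to\kappa_0(\lambda)$ if and only if $d\to\infty$.*

*Remark.* For $\Lambda=[0,1]$, the condition $b=0$ means $d/\log^2n\to\infty$. For a grid with $m_n\le\sqrt n$, it means $d/\log^2m_n\to\infty$.

*Proof.* **Step 1: the path.** Put $U_n=\delta+J^{-1}W_n$ and $\Gamma_\lambda=(J+\lambda A)^{-1}J$. In the translated coordinates, $\sqrt n\,\tilde\theta(\lambda)+\delta=\Gamma_\lambda U_n$. Note that $A\Gamma_\lambda=J(J+\lambda A)^{-1}A$, and that the limit of $AU_n$ is almost surely non-zero. By Lemma 1, w.h.p. all $\hat\theta(\lambda)$ with $\lambda\in[0,1]$ have norm at most $r_n$, and all vectors $y(\lambda)=A\{\sqrt n\,\hat\theta(\lambda)+\delta\}$ have norm between $1/\log n$ and $\log n$.

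Let $v=n\{\hat\theta(\lambda')-\hat\theta(\lambda)\}$. The first-order conditions and (3) give
$$\|(J+\lambda'A)v+\sqrt n(\lambda'-\lambda)y(\lambda)\|\le C\{(\|v\|\log n)^{1/2}+\log n\}.$$
Therefore
$$\frac{\sqrt n|\lambda'-\lambda|}{C\log n}-C\log n\le\|v\|\le C(1+\sqrt n|\lambda'-\lambda|)\log n.\tag{14}$$

Given $I$, choose non-random points $\lambda_1<\dots<\lambda_m$ in $I\cap\Lambda$ with gaps at least $n^{-1/2}\log^{10}n$, where $m$ is of order $\min(m_n,\sqrt n/\log^{10}n)$. Then $s^{-1}\log m\to b$, and $\mathcal D$ holds w.h.p. by (14). If $b=\infty$, part (a) follows from (2) and Lemma 6. In Steps 2 to 5 we assume $b<\infty$, so that $s\to\infty$.

**Step 2: the conditional Laplace functional.** Fix $h\in C_c$. We claim that w.h.p., at every isolated site,
$$s^{-1}\log\mathrm E\Big\{\exp\Big(s\int h\,d\mu_{\theta_k}\Big)\Bigm|\mathcal G\Big\}=\Psi(h)+o(1).\tag{15}$$
Neither the exceptional event nor the bound on the error depends on the choice of sites.

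Put $\omega_\pm(x)=\int_{\pm t>0}\{e^{h(x,t)}-1\}\,dt$. By Lemma 4, an index $i\in\mathcal I_k$ with sign $\pm$ contributes $\omega_\pm(X_i)/T+O(T^{-2}+w/T)$ to the logarithm. Zero residuals contribute $O(1)$ in total, and the remaining indices contribute nothing for large $n$. Now (15) follows from (4) with $a=sT$ and the weights $\omega_+$, $\omega_-$ and $1$.

**Step 3: patterns that do not occur.** Let $\Lambda^*=\Lambda$ if $m_n\le\sqrt n$. Otherwise, let $\Lambda^*$ be the grid of mesh $1/\lceil\sqrt n\rceil$. In both cases $|\Lambda^*|=e^{s\{b+o(1)\}}$. Treat each point of $\Lambda^*$ as a single site. Then (15), Markov's inequality and a union bound show that, for each $h\in\mathcal H$ and $\epsilon>0$, w.h.p.
$$\max_{\lambda\in\Lambda^*}\int h\,d\mu_{\hat\theta(\lambda)}-\Psi(h)\le b+\epsilon.\tag{16}$$

Moreover, for a large fixed $R$, w.h.p. all patterns $\mu_{\hat\theta(\lambda)}$ with $\lambda\in\Lambda$ are $R$-regular. If $m_n\le\sqrt n$, this follows from (8) and a union bound, with $\gamma R>b$. If $m_n>\sqrt n$, then $\log n=O(s)$, and it follows from (7).

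In the latter case, (14) also shows that every fit is within $O(s/n)$ of a fit with tuning parameter in $\Lambda^*$. So in both cases, every pattern on $\Lambda$ is the image of a pattern on $\Lambda^*$ under a shear $(x,t)\mapsto(x,t-x^Tv)$ with $\|v\|\le C$. Shears act continuously on measures. They preserve $\bar\mu$, and hence $H$.

**Step 4: patterns that do occur.** Let $b>0$, and let $\mathcal N$ be an open set of measures meeting $\mathcal K_b$. We show that w.h.p. one of the sites of Step 1 has its pattern in $\mathcal N$.

The set $\mathcal N$ contains a measure $\mu=e^h\bar\mu$ with $h\in C_c$ and $H(\mu)<b$. To see this, start from $g\bar\mu\in\mathcal N\cap\mathcal K_b$. Mixing $g$ slightly with the constant $1$ makes the entropy smaller than $b$. Truncating $g$ to $[1/k,k]$ and setting it equal to $1$ for $|t|>k$ does not increase the entropy. Finally, approximate $\log g$ boundedly by functions in $C_c$ with a common compact support.

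Choose $0<\epsilon<b-H(\mu)$. Shrink $\mathcal N$ to a neighbourhood of $\mu$, defined by finitely many test functions, on which $\int h\,d\mu'\le\int h\,d\mu+\epsilon$. At an isolated site, tilt the conditional law by the factor $\exp(s\int h\,d\mu_{\theta_k})$. For a test function $h'$, (15) shows that $s^{-1}$ times the logarithm of the tilted mean of $\exp(as\int h'\,d\mu_{\theta_k})$ tends to
$$\Psi(h+ah')-\Psi(h)=a\int h'\,d\mu+O(a^2).$$
Chernoff's bound, with small $a$ of either sign, shows that the tilted probability of $\mathcal N$ tends to one. Since $\int h\,d\mu-\Psi(h)=H(\mu)$, undoing the tilt gives
$$\Pr(\mu_{\theta_k}\in\mathcal N\mid\mathcal G)\ge\exp[-s\{H(\mu)+\epsilon+o(1)\}].$$
The product of this bound and $m$ tends to infinity. As $b>0$ implies $d=O(\log^2n)$, Lemma 5 and conditional independence prove the claim.

**Step 5: passing to the limit.** Every subsequence has a further subsequence along which, almost surely, the following hold: the convergences in Lemma 3 for a countable convergence-determining class and for $\|\cdot\|^2$, and eventually each event from Lemma 2 and Steps 1, 3 and 4. Here we use $h\in\mathcal H$, rational $\epsilon$, rational intervals and a countable base of open sets. Fix such an outcome.

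Take any sequence $\lambda_n\in\Lambda$. By (13), (16) and the statement about shears, the patterns $\mu_{\hat\theta(\lambda_n)}$ are relatively compact, and all their limit points lie in $\mathcal K_b$. Pass to a subsequence along which they converge to some $\mu$, and $\lambda_n\to\lambda$.

Regard $S$ as uniformly distributed on $\mathcal S$. By Lemmas 2(c) and 3, the vectors $(\zeta_S,u_S)$ are uniformly square integrable. For the present penalty, $(\xi_S-\xi)/s=\lambda_nAu_S$. Lemmas 2(b) and 7(b) therefore give
$$\Omega_n(\lambda_n)\to\Pi(\mu,\lambda)\ge\kappa_b(\lambda).\tag{17}$$
This proves the lower bound in (a). If $b=0$, then $\mu=\bar\mu$, and (17) gives uniform convergence to $\kappa_0$.

If $b>0$, take $\lambda$ in the interior of $I$, and a minimiser $\mu$ in (12). Step 4 supplies $\lambda_n\in I\cap\Lambda$ with $\lambda_n\to\lambda$ and $\mu_{\hat\theta(\lambda_n)}\to\mu$. By (17), $\Omega_n(\lambda_n)\to\kappa_b(\lambda)$. This completes the proof of (a).

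**Step 6: the remaining claims.** If $0<b\le\infty$, then (a) and Lemma 7(c) rule out uniform convergence to $\kappa_0$. This completes (b).

If $d\to\infty$, Steps 2, 3 and 5 apply to a single value of $\lambda$, with $b$ replaced by zero. This gives the convergence in (c). Suppose instead that $d$ is bounded along a subsequence. Then the $\eta_S$ are bounded, and (9) and (10), applied to a single site, show that $\Omega_n(\lambda)\le C/R$ with probability bounded away from zero. For large $R$, this excludes convergence to $\kappa_0(\lambda)>0$. ∎

### 4.1 The tuned estimator

Let $U\sim\mathrm N(\delta,J^{-1}KJ^{-1})$, recall that $\Gamma_\lambda=(J+\lambda A)^{-1}J$, and put
$$Q_u(\lambda)=\tfrac12(\Gamma_\lambda u-u)^TJ(\Gamma_\lambda u-u).$$
This is the limiting increase in $n\,\mathrm{TE}$ caused by the penalty. Tuning balances it against $\kappa_b$.

**Theorem 3.** *For every $b\in[0,\infty]$ and almost every $u$, the function $Q_u+\kappa_b$ has a unique minimiser $\lambda_b(u)$ in $[0,1]$. Under (11),*
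$$\Big(\sqrt n\{\hat\theta(0)-\theta_*\},\ \hat\lambda,\ \sqrt n\{\hat\theta(\hat\lambda)-\theta_*\}\Big)\overset d\to\big(U,\ \lambda_b(U),\ \Gamma_{\lambda_b(U)}U\big).$$

*Proof.* Fix a unit vector $v$ with $Av\ne0$. Simultaneous diagonalization of $A$ and $J$ shows that $Q_v$ is strictly increasing, and $Q_{\sqrt a\,v}=aQ_v$. The function
$$V_b(a)=\min_{\lambda\in[0,1]}\{aQ_v(\lambda)+\kappa_b(\lambda)\}$$
is concave, and $Q_v(\lambda)$ is a supergradient at $a$ for every minimiser $\lambda$. The minimiser is therefore unique wherever $V_b$ is differentiable, which is for all but countably many $a>0$. Polar coordinates give the first claim.

By Lemma 1, uniformly in $\lambda$,
$$n\{\mathrm{CV}(\lambda)-\mathrm{TE}(0)\}=Q_{U_n}(\lambda)+\Omega_n(\lambda)+o_p(1).$$
Divide $[0,1]$ into finitely many short intervals and apply Theorem 2(a) to each. Since $\kappa_b$ is continuous and $Q_{U_n}$ has Lipschitz constant $O_p(1)$, letting the lengths tend to zero gives
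$$Q_{U_n}(\hat\lambda)+\kappa_b(\hat\lambda)\le\inf_\Lambda(Q_{U_n}+\Omega_n)+o_p(1)\le\min_{[0,1]}(Q_{U_n}+\kappa_b)+o_p(1).$$
Every limit in distribution of $(U_n,\hat\lambda)$ is therefore $(U,\lambda_b(U))$. In the original coordinates, Lemma 1 gives $\sqrt n\{\hat\theta(\lambda)-\theta_*\}=\Gamma_\lambda U_n+o_p(1)$ uniformly in $\lambda$, and the result follows. ∎

The three regimes lead to different estimators.

**Corollary 2.** *Let $0<b<\infty$, and let $A$ be a sufficiently large multiple of the identity. Then any two of $\lambda_0(U)$, $\lambda_b(U)$ and $\lambda_\infty(U)=0$ differ with positive probability. In particular, the conclusion of Theorem 1 holds for all parameters and all penalties as in (i) if and only if $d=o(\log^2n)$.*

*Proof.* The numbers $\kappa_b(0)$ and $\kappa_0(0)$ do not depend on $A$, while $\kappa_0(1)\to0$ as $A$ grows. Choose $A$ so that $\kappa_0(1)<\min\{\kappa_b(0),\kappa_0(0)-\kappa_b(0)\}$. Then
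$$0<\kappa_b(0)-\min\kappa_b<\kappa_0(0)-\min\kappa_0.$$
For every unit vector $v$ and every $b'\in[0,\infty]$, integrating the derivative of $V_{b'}$ gives
$$\int_0^\infty Q_v\{\lambda_{b'}(\sqrt a\,v)\}\,da=\kappa_{b'}(0)-\min\kappa_{b'}.$$
The three minimisers thus differ on sets of positive measure along every ray.

If $d$ is not $o(\log^2n)$, take $\Lambda=[0,1]$. Then (11) holds along a subsequence with a finite limit. Since $\Gamma_\lambda U\ne U$ almost surely for $\lambda>0$, Theorem 3 contradicts the conclusion of Theorem 1 for large $A$. ∎

## 5 Examples

### 5.1 Shrinking a single quantile

For $p=1$ and $X=1$, the problem (12) can be solved explicitly. Here $J=f(0)$ and $K=\tau(1-\tau)$. Put $\alpha=\lambda A/J$, and let $\phi$ be the standard normal density.

By the approximation in Step 4 above, it suffices to consider densities $g$ bounded away from zero and infinity. Regard $g$ as a function of the variable $y=\{G_\mu(t)+\lambda At\}/\sqrt K$. A change of variables and Gaussian integration by parts give
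$$\Pi=\frac KJ\int\frac{\phi(y)}{g(y)+\alpha}\,dy,\qquad H=\sqrt K\int\frac{g\log g-g+1}{g+\alpha}\,dy.\tag{18}$$

For a multiplier $\beta>0$, consider the integrand $(\beta\phi+g\log g-g+1)/(g+\alpha)$. Its derivative in $g$ is $(g+\alpha\log g-1-\beta\phi)/(g+\alpha)^2$, so it is minimised at the root of
$$g+\alpha\log g=1+\beta\phi(y).$$
The corresponding $H$ increases continuously from $0$ to $\infty$ with $\beta$. Hence $\kappa_b(\lambda)$ is the first expression in (18), with $\beta$ chosen so that the second equals $b$.

At $\lambda=0$ the solution is $g=1+\beta\phi$, and expansion in $\beta$ gives
$$\frac{\kappa_b(0)}{\kappa_0(0)}=1-\frac{\sqrt b}{\{\pi\tau(1-\tau)\}^{1/4}}+O(b),\qquad b\to0.$$
The correction is thus recovered slowly as $d/\log^2n$ grows, and more slowly for quantiles far from the median.

### 5.2 The cost of leaving out too few observations

Let $\varepsilon$ be independent of $X$, with $\tau$-quantile zero. Then $K=\sigma^2J$, where $\sigma^2=\tau(1-\tau)/f(0)$. Take $\theta_0=0$, $A=\sqrt p\,J$ and $\Lambda=[0,1]$.

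Here $\Gamma_\lambda$ is multiplication by $\beta=1/(1+\lambda\sqrt p)$, and $\chi^2=U^TJU/\sigma^2$ is chi-squared with $p$ degrees of freedom. By Theorem 3, $n$ times the excess risk of the tuned estimator converges in distribution to $\sigma^2\beta^2\chi^2/2$, with $\beta$ evaluated at $\lambda_b(U)$.

Leave-one-out cross-validation gives $\beta=1$, and the limit has mean $p\sigma^2/2$. If instead $d/\log^2n\to\infty$, then $\beta$ minimises $(1-\beta)^2\chi^2/2+p\beta$, so that
$$\beta=\max\{1-p/\chi^2,\ 1/(1+\sqrt p)\}.$$
This is a truncated form of the James–Stein type rule obtained from Stein's unbiased risk estimate (see Tibshirani and Rosset, 2019). Since $\beta^2\chi^2\le(\chi^2-p)^2/p+\chi^2/p$, the limit now has mean at most $3\sigma^2/2$. Leaving out one observation, rather than for instance $\log^3n$, thus multiplies the mean limiting excess risk by at least $p/3$.

## 6 Concluding remarks

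We have found the limit distribution of cross-validated quantile regression for arbitrary convex penalties when $d=o(\log^2n)$, and for quadratic penalties in the locally flat case across the range $d\le\sqrt n$. An influence function is not enough for Stone's expansion to hold. Even when the expansion holds at every $\lambda$, it need not describe the tuned estimator.

The results are asymptotic, with $p$ fixed. The bound (9) deteriorates quickly with $p$, so the complete collapse may require very large samples or very fine grids. We make no claim about its size at a given $n$. We have also computed the limit at the threshold only for quadratic penalties. For the Lasso, a corresponding result would need a separate analysis near the knots of the path.

Finally, Lemma 4 uses that the score of the check loss depends on the response only through the sign of the residual. For the hinge loss, and for hybrids of absolute and squared error, this holds only approximately. We expect the same threshold in those problems, but have not proved it.
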